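\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\untile}{\mathbin{\mathcal U\exists}}
\newcommand{\untila}{\mathbin{\mathcal U\forall}}
\newcommand{\untilq}{\mathbin{\mathcal U Q}}
\newcommand{\quntil}{\mathbin{Q\mathcal U}}
\newcommand{\qnext}{\mathop{Q\mathcal X}}
\newcommand{\enext}{\mathop{\exists\mathcal X}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\NPNP}{\mathrm{NP}^{\mathrm{NP}}}
\newcommand{\PNPNP}{\mathrm{P}^{\mathrm{NP}^{\mathrm{NP}}}}
\newcommand{\Ppar}{\mathrm{P}^{\mathrm{NP}}_{\parallel}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\init}{\mathsf{init}}

\title{{\bf A Short Proof of the Complexity Bounds\\
for CTL with Synchronization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

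\begin{document}
\sloppy
\maketitle

\begin{abstract}
The logic CTL+Sync of Chatterjee and Doyen extends CTL with until
operators in which the position is chosen before the path. Their main
theorem states that model-checking this logic over finite Kripke
structures is in $\PNPNP$, and is hard for the class $\Ppar$ of
polynomial time with parallel queries to NP. We give a short proof of
this theorem. The upper bound comes from one pigeonhole argument that
covers both new operators. The lower bound comes from one reduction,
which shows that model-checking the fixed formula $p \untile q$ is
already $\NPNP$-complete. This answers a question of Chatterjee and Doyen.
In a separate step we nest the same reduction, and show that
model-checking is $\PNPNP$-complete when the formula is part of the input.
\end{abstract}

\section{Introduction}

The branches of a computation tree often need to be compared at equal
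depth. A system synchronizes, for instance, if after some number of steps
it is in a good state whichever branch it has followed. The logic CTL
cannot say this, since it lets every branch fulfil an eventuality at its
own pace. Chatterjee and Doyen~\cite{CD16} introduced the logic CTL+Sync,
with two operators $\untila$ and $\untile$ that fix one position for all
the paths under consideration. The logic was later studied over
one-counter automata by Almagor, Assa, and Boker~\cite{AAB23}.

The main theorem of~\cite{CD16} places the model-checking problem for
finite Kripke structures between $\Ppar$ and $\PNPNP$. For the upper
bound, the two operators are analysed separately, each with its own subset
construction and its own algorithm. The lower bound is built in stages.
A reduction from 3SAT gives NP-hardness. Several of the resulting
structures are then relabelled and glued together, and combined by a
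formula for parity. Hardness for $\Ppar$ follows from a criterion of
Wagner~\cite{Wag87} and a theorem of Buss and Hay~\cite{BH91}. Two further
reductions show that the fixed formula $p \untile q$ is DP-hard, and the
exact complexity is left open, both for this formula and for the logic.
We know of no other proof of the theorem.

\paragraph*{Contributions}
We prove the theorem (Theorem~\ref{theo:main}) from one observation.
A synchronized until formula has the shape ``there is a position $k$ such
that for all $j<k$, \dots'', and these two quantifiers behave like the two
quantifier blocks of the class $\NPNP$.

For the upper bound, the condition on $j$ and $k$ depends only on two
powers of the transition matrix. The pigeonhole principle then bounds $k$
for both operators at once, with no subset construction.
For the lower bound, we let $k$ encode the existential variables of a
quantified Boolean formula, and $j$ the universal variables. This shows
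that $p \untile q$ is $\NPNP$-hard (Lemma~\ref{lem:fixed}), on structures
that consist of an initial state and disjoint cycles. Since
$\Ppar \subseteq \NPNP$, nothing more is needed: the gluing, the parity
formula, and the results of~\cite{Wag87,BH91} all disappear, and so does
the Chinese remainder theorem.

The proof relies on three textbook facts: the operators of CTL can be
evaluated in polynomial time~\cite{CES86}, the $n$th prime is
$O(n \log n)$~\cite{HW}, and deciding the truth of
$\exists X\, \forall Y \cdot \psi$ is $\NPNP$-complete for Boolean formulas
$\psi$ in disjunctive normal form with at most three literals per clause
(3DNF)~\cite{Sto76,Wra76}. The last fact takes the place of the
NP-completeness of 3SAT.

Several ingredients come from earlier work. The bottom-up algorithm with
matrix squaring is that of~\cite{CD16}. Representing a clause by a cycle
whose length is a product of primes goes back to Stockmeyer and
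Meyer~\cite{SM73}, and encoding truth assignments by divisibility appears
in the work of Plaisted~\cite{Pla84}. The closest predecessor of
Lemma~\ref{lem:fixed} is the coNP-hardness proof
in~\cite[Lemma~2]{CD16}, where $j$ ranges over assignments and the label
$q$ forces $k$ to be large. We keep that idea. What we add is that $k$ can
carry an assignment of its own on the same cycles.

Section~\ref{sec:nested} is not needed for Theorem~\ref{theo:main}. There
we nest the reduction, in the way Laroussinie, Markey, and
Schnoebelen~\cite{LMS01} nest satisfiability problems, and show that the
upper bound is optimal when the formula is part of the input
(Theorem~\ref{theo:complete}).

\section{CTL + Synchronization}

We follow the notation of~\cite{CD16}. A \emph{Kripke structure}
$K = \langle T, \Pi, \pi, R \rangle$ consists of finite sets $T$ of states
and $\Pi$ of atomic propositions, a labelling $\pi: T \to 2^{\Pi}$, and
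transitions $R \subseteq T \times T$. A \emph{path from $t$} is an infinite
sequence $t_0 t_1 \dots$ with $t_0 = t$ and $(t_i,t_{i+1}) \in R$ for
all~$i$.

\subsection{Syntax and semantics}

With $p \in \Pi$ and $Q \in \{\exists,\forall\}$, the formulas of CTL+Sync
are generated by
$$\varphi ::= p \mid \lnot \varphi_1 \mid \varphi_1 \lor \varphi_2 \mid
\qnext \varphi_1 \mid \varphi_1 \quntil \varphi_2 \mid
\varphi_1 \untilq \varphi_2 .$$
All cases but the last have their usual meaning in CTL. For the last one,
call $k \geq 1$ a \emph{witness} for $\varphi_1 \untilq \varphi_2$ at $t$
if for every $0 \leq j < k$,
\begin{itemize}
\item when $Q = \exists$: some path $t_0 t_1 \dots$ from $t$ has
$t_j \models \varphi_1$ and $t_k \models \varphi_2$;
\item when $Q = \forall$: every path $t_0 t_1 \dots$ from $t$ has
$t_j \models \varphi_1$ and $t_k \models \varphi_2$.
\end{itemize}
Then $t \models \varphi_1 \untilq \varphi_2$ if $t \models \varphi_2$ or
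there is a witness at $t$. We write $\sem{\varphi}$ for the set of states
that satisfy $\varphi$.

\begin{remark}
The alternative $t \models \varphi_2$ is the case $k=0$. The definition
printed in~\cite{CD16} is vacuous for $k=0$, and taken literally it would
make these formulas always true. We use the intended meaning, on which the
algorithms and reductions of~\cite{CD16} are based.
\end{remark}

\subsection{Model-checking}

The \emph{model-checking problem} takes as input a structure $K$, a state
$t$, and a formula $\varphi$, and asks whether $t \models \varphi$ in $K$.
Hardness refers to polynomial-time many-one reductions.

\begin{theorem}[{\cite[Theorem~1]{CD16}}]\label{theo:main}
CTL+Sync model-checking belongs to $\PNPNP$ and is hard for $\Ppar$.
\end{theorem}

\begin{proof}
{\bf Upper bound}.
We compute $\sem{\varphi}$ for all subformulas, from the inside out. The
operators of CTL take polynomial time. Hence it suffices to decide in
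$\NPNP$, given $\sem{\varphi_1}$, $\sem{\varphi_2}$, and a state $t$,
whether $\varphi_1 \untilq \varphi_2$ has a witness at $t$.

Let $M$ be the Boolean matrix with $M(u,v) = 1$ if some path begins with
$uv$. (This is the matrix of $R$, once the transitions into dead ends have
been repeatedly removed.) For $j \geq 0$ and $\ell \geq 1$, some path from
$t$ visits $u$ at position~$j$ and $v$ at position $j+\ell$ if and only if
$M^j(t,u) = M^\ell(u,v) = 1$. For Boolean matrices $A$ and $B$, let
$\test(A,B)$ say that some pair (if $Q = \exists$), or every pair (if
$Q = \forall$), of states $(u,v)$ with $A(t,u) = B(u,v) = 1$ lies in
$\sem{\varphi_1} \times \sem{\varphi_2}$. Then $k \geq 1$ is a witness if
and only if
\begin{equation}\label{eq:test}
\test(M^j, M^\ell) \text{ holds for all } j \geq 0,\ \ell \geq 1
\text{ with } j + \ell = k .
\end{equation}

There are $N = 2^{\abs{T}^2}$ Boolean matrices, so $M^a = M^{a+d}$ for
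some $0 \leq a < a+d \leq N$. If $k > 2N$ is a witness, then so is $k-d$.
Indeed, if $j + \ell = k-d$, then $j+\ell > 2a$, so one of $j,\ell$ is at
least $a$. Adding $d$ to it makes the sum equal to $k$, and does not change
the pair $(M^j,M^\ell)$. Thus the least witness, if there is one, is at
most $2N$.

Now guess $k \leq 2N$ in binary, and ask an NP oracle whether some pair
$(j,\ell)$ violates~\eqref{eq:test}. This is an NP question, since $M^j$
and $M^\ell$ are obtained in polynomial time by repeated squaring.

{\bf Lower bound}.
By definition $\Ppar \subseteq \NPNP$, and Lemma~\ref{lem:fixed} below
shows that model-checking is $\NPNP$-hard.
\end{proof}

\begin{lemma}\label{lem:fixed}
For atomic propositions $p$ and $q$, model-checking the fixed formula
$p \untile q$ is $\NPNP$-complete.
\end{lemma}

\begin{proof}
Membership was shown in the upper bound above. For hardness, consider a
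sentence $\exists X\, \forall Y \cdot \psi$ with $\psi$ in 3DNF. Write each
(conjunctive) clause of $\psi$ as $c = c_X \land c_Y$, where $c_X$ collects
the literals over $X$ and $c_Y$ those over $Y$. We identify an assignment
with its set of true variables.

Give the variables distinct odd primes, as small as possible. For a set $V$
of variables, let $[V]$ be the product of their primes. For a number
$i \geq 0$, let $\sigma(i)$ be the set of variables whose prime divides
$i$. Thus $\sigma([V]) = \sigma(2\,[V]) = V$.

{\bf Construction}.
The structure $K_\psi$ has an initial state $t_I$, labelled by $p$ only.
For each clause $c$, with set of variables $V_c$, it has a cycle on the
residues modulo $2\,[V_c]$, with transitions from $i$ to $i+1$, and a
transition from $t_I$ to the residue~$1$. The residue $i$ is labelled
\begin{itemize}
\item by $p$ if $\sigma(i)$ satisfies $c_Y$;
\item by $q$ if $\sigma(i)$ satisfies $c_X$, contains all variables of
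$c_Y$, and $i$ is even.
\end{itemize}
These conditions depend only on $i$ modulo $2\,[V_c]$. So there is one path
$\rho_c$ from $t_I$ for each clause $c$, and the two rules give its labels
at every position $i \geq 1$. The construction takes polynomial time,
because $\abs{V_c} \leq 3$ and the primes are polynomially bounded.
We show that the sentence is true if and only if
$t_I \models p \untile q$.

{\bf From an assignment to a witness}.
Let $A \subseteq X$ be such that $A \cup B$ satisfies $\psi$ for all
$B \subseteq Y$, and let $k = 2\,[A \cup Y]$. Given $0 \leq j < k$, take a
clause $c$ satisfied by $A \cup (\sigma(j) \cap Y)$. Then $\rho_c$ has $p$
at position $j$ and $q$ at position $k$. Hence $k$ is a witness.

{\bf From a witness to an assignment}.
If $t_I \models p \untile q$, then there is a witness $k \geq 1$, as $t_I$
is not labelled by $q$. Some path has $q$ at position $k$, so $k$ is even.
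Let $A = \sigma(k) \cap X$. Given $B \subseteq Y$, let
$j = [B \cap \sigma(k)]$. This is an odd divisor of $k$, so $1 \leq j < k$,
and some path $\rho_c$ has $p$ at position $j$ and $q$ at position $k$.
The label $q$ tells us that $A$ satisfies $c_X$, and that all variables of
$c_Y$ lie in $\sigma(k)$. The label $p$ tells us that
$\sigma(j) = B \cap \sigma(k)$ satisfies $c_Y$. Since $B \cap \sigma(k)$
and $B$ agree on the variables of $c_Y$, the assignment $A \cup B$
satisfies $c$. As $B$ was arbitrary, the sentence is true.
\end{proof}

\section{Nested Synchronization}\label{sec:nested}

The proof of Theorem~\ref{theo:main} is now complete. In this section we
close the gap between its two bounds. By Lemma~\ref{lem:fixed}, one
operator $\untile$ can answer one query to an $\NPNP$ oracle. We show that
nested operators can answer a sequence of adaptive queries.

\begin{theorem}\label{theo:complete}
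With both the structure and the formula in the input, CTL+Sync
model-checking is $\PNPNP$-complete.
\end{theorem}

\begin{proof}
Only hardness remains to be shown. Fix a polynomial-time machine with an
$\NPNP$-complete oracle, and an input $w$. We may assume that the time
bound holds for all sequences of answers, that the machine makes exactly
$m$ queries with $m$ polynomial in $\abs{w}$, and that it accepts if and
only if the last answer is yes. Let $z_1, \dots, z_m$ be the correct
answers.

{\bf Normal form}.
The $i$th query is computed in polynomial time from $w$ and
$z_1,\dots,z_{i-1}$. By the standard simulation of machines by circuits, we
can therefore construct from $w$, in polynomial time, Boolean circuits
$\psi_i$ with gates of fan-in at most two such that
$$ z_i \iff \exists X\, \forall Y \cdot \psi_i(z_1,\dots,z_{i-1},X,Y). $$
We turn $\psi_i$ into a 3DNF formula in the usual way: add to $Y$ one
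variable per gate, and state that some gate has a wrong value or the output
is true. We may also assume that the variables $z_h$ occur only negatively.
To achieve this, insert right after each $z_h$ with $h<m$ a new variable
$z'_h$ defined by the formula $\lnot z_h$, replace the positive occurrences
of $z_h$ by $\lnot z'_h$, and renumber.

{\bf Construction}.
For all $1 \leq i \leq n \leq m$, let $K_{n,i}$ be a copy of the structure
of Lemma~\ref{lem:fixed} for $\psi_i$, with one cycle per clause, built
while ignoring the literals $\lnot z_h$. In this copy rename $q$ to $q_n$,
and give the initial state $t_{n,i}$ an additional label $\init$. Whenever
$\lnot z_h$ occurs in a clause $c$ of $\psi_i$, add a transition from every
state of the cycle of $c$ in $K_{n,i}$ to $t_{n-1,h}$. This state exists
because $h < i \leq n$. Let $\varphi_0 = \mathsf{false}$ and
$$ \varphi_n = \init \land
\bigl(p \untile (q_n \land \lnot \enext \varphi_{n-1})\bigr). $$
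The union of the copies and the formula $\varphi_m$ can be constructed in
polynomial time.

{\bf Correctness}.
We show by induction on $n$ that, for all $1 \leq i \leq n$, we have
$t_{n,i} \models \varphi_n$ if and only if $z_i$ is true. Call a clause of
$\psi_i$ \emph{active} if all its literals $\lnot z_h$ are true. The
formula $\varphi_{n-1}$ can hold only in states labelled by $\init$. Hence,
by the induction hypothesis, $\lnot \enext \varphi_{n-1}$ holds everywhere
on the cycles of active clauses in $K_{n,i}$, and nowhere on the other
cycles of $K_{n,i}$. (For $n=1$ all clauses are active.) Moreover, a path
that leaves $K_{n,i}$ never sees $q_n$ again. So a path from $t_{n,i}$
satisfies $q_n \land \lnot \enext \varphi_{n-1}$ at position $k$ exactly
when it has stayed on the cycle of an active clause up to position $k$,
and sees $q_n$ there.

It follows that $t_{n,i} \models \varphi_n$ if and only if $p \untile q$
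holds in the structure of Lemma~\ref{lem:fixed} for the active clauses
alone, with their literals $\lnot z_h$ removed. These clauses form the
formula obtained from $\psi_i$ by substituting the values of
$z_1,\dots,z_{i-1}$. By the proof of Lemma~\ref{lem:fixed}, the condition is
thus equivalent to $z_i$. In particular, $t_{m,m} \models \varphi_m$ if and
only if the machine accepts~$w$.
\end{proof}

\section{Conclusion}

Reading the positions $k$ and $j$ of a synchronized until formula as an
existential and a universal block of bits gives both bounds of Chatterjee
and Doyen. It also gives the exact complexity of the formula $p \untile q$
and of the whole logic over finite Kripke structures. The upper-bound
argument is uniform, and for that reason it does not show the finer fact
that $p \untila q$ can be checked in NP, for which we refer
to~\cite{CD16}. The formulas in the proof of Theorem~\ref{theo:complete}
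use the Next operator and unbounded nesting. We have not determined the
exact complexity when either of these is disallowed.

\end{document}
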